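# ON THE REACH OF THE PARAMETRIC RATE IN MULTIPLICATIVE BIAS CORRECTION

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Jones, Signorini and Hjort (1999) correct a parametric density estimate twice, obtaining squared error of order $n^{-8/9}$ in general and something better when the parametric vehicle is true. We find how far the better behaviour extends, in $d$ dimensions and for compactly supported radial kernels. With a fixed bandwidth and a normal vehicle fitted by a moment rule, their estimator has integrated squared error $O_p(n^{-1})$ at every isotropic normal location mixture whose means lie on a sphere. This class is infinite-dimensional when $d\ge2$.

Conversely, let the density and the limit of a root-$n$ convergent start be positive and have four continuous derivatives. Unless the density is a mixture of equal-length exponential tilts of that limit, the raw estimator cannot improve on $n^{-8/(8+d)}$, even with an oracle bandwidth from a wide bounded range.

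Finally, consider unit-variance normal mixtures with means on a compact piece of an irreducible algebraic hypersurface $p=0$, the piece containing a smooth patch. The minimax rate over all estimators is $n^{-1}$ if and only if $p(\partial)$ is hypoelliptic. In the plane the only other rate is $n^{-1}(\log n/\log\log n)^{1/2}$. Ellipses and parabolas give the first rate, lines and hyperbolas the second.

*AMS subject classification*: 62G07, 62G20, 35H10.

*Key words and phrases.* Bias reduction; hypoellipticity; minimax rate; normal mixtures; semiparametric density estimation.

## 1. Introduction

A semiparametric density estimator is built to do especially well on a chosen parametric family. In this paper we show that one such estimator does equally well, in rate, on a much larger family, and we locate the limits of the effect.

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Given a kernel $K$ and a bandwidth $h$, write $K_h(u)=h^{-d}K(u/h)$. The multiplicative correction of a start $g$ is

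$$(T_hg)(x)=g(x)\,n^{-1}\sum_{i=1}^n g(X_i)^{-1}K_h(x-X_i).\tag{1.1}$$

Hjort and Glad (1995) take $g$ to be a fitted parametric density, the vehicle. Jones, Linton and Nielsen (1995) take it to be an ordinary kernel estimate. Jones, Signorini and Hjort (1999), henceforth JSH, compose the two:

$$\hat f_{S,N}=T_h^2f(\cdot\,;\hat\theta),\qquad \hat f^R_{S,N}=\hat f_{S,N}\Big/\int\hat f_{S,N}.\tag{1.2}$$

We call these the raw and renormalised estimators. Let $f_0$ be the limit of the fitted start and put $r=f/f_0$. For $d=1$, JSH find a leading bias proportional to $h^4f\,(r''/r)''$. This gives the rate $n^{-8/9}$ in general, and it vanishes when $f=f_0$.

At which densities can the estimator reach the parametric rate, and could another estimator reach further? The first answer is the class $\mathcal S(f_0)$ of densities $f=f_0r$ with

$$r(x)=\int_{|t|=\lambda}e^{t\cdot x}\,\pi(dt)\tag{1.3}$$

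for some $\lambda\ge0$ and some finite positive measure $\pi$. If $f_0$ is the $N(\mu,\sigma^2I)$ density, these are the mixtures of $N(t,\sigma^2I)$ over any distribution of $t$ on a sphere centred at $\mu$. Theorem 1 gives the rate $n^{-1}$ at all such mixtures, with centre, radius and variance unknown. Theorem 2 shows, for smooth positive densities and general starts, that outside $\mathcal S(f_0)$ the raw estimator falls all the way back to the fourth order rate. The second question is answered, for normal mixtures on algebraic hypersurfaces, by Theorem 3.

Some earlier results put this in context. The ordinary kernel estimator can have mean integrated squared error (MISE) of order $n^{-1}$ only when the characteristic function of $f$ has bounded support (Davis, 1977; Chacón, Montanero and Nogales, 2007). For unrestricted normal location mixtures the minimax MISE has order $n^{-1}(\log n)^{d/2}$ (Kim, 2014; Kim and Guntuboyina, 2022). Parametric rates are known for finitely supported mixing distributions (Doss, Wu, Yang and Zhou, 2023; Zhang and Volgushev, 2026). We know of no earlier parametric rate for an arbitrary mixing distribution on a curve or surface, nor of a criterion for one.

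Section 2 identifies the class (1.3) and shows how to fit the vehicle so as to exploit it. Section 3 gives the lower bound for the JSH estimator, and Section 4 treats all estimators. Conclusions are in Section 5.

## 2. Method and Parametric Rate Results

In Sections 2 and 3, $K$ is a Lipschitz, radially symmetric probability density supported in the unit ball, with $K(0)>0$. Write $s_j=\int u_1^jK(u)\,du$. Throughout, $\|\cdot\|$ is the $L^2$ norm, $F_n$ is the empirical measure, and $c,C$ are positive constants that may change from line to line.

Two elementary facts will be useful. First, for every locally finite positive measure $w$,

$$K_h*\{w/(K_h*w)\}\le C_K.\tag{2.1}$$

To see this, choose $a>0$ with $K(u)\ge a$ for $|u|\le a$. Split a ball of radius $h$ into a bounded number of sets $Q$ of diameter at most $ah$. On $Q$ we have $K_h*w\ge ah^{-d}w(Q)$, so $Q$ contributes at most $\sup K/a$ to (2.1).

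Second, suppose that $\log(g_1/g_2)$ has oscillation at most $\delta$ on the ball of radius $2h$ about $x$. Two applications of (1.1) give

$$e^{-2\delta}\,T_h^2g_2(x)\le T_h^2g_1(x)\le e^{2\delta}\,T_h^2g_2(x).\tag{2.2}$$

Now let $f$ and $f_0$ be positive and continuous, and define

$$\nu=\frac{F_n}{f}-dx,\qquad u_h=\frac{r}{K_h*r},\qquad \rho=\frac{K_h*(r\nu)}{K_h*r}.$$

Thus $\rho$ is the relative stochastic error of the first correction. Substitution in (1.1) gives

$$\frac{T_h^2f_0}{f}=\frac{1+\rho}{u_h}\;K_h*\Big\{\frac{u_h}{1+\rho}\,(dx+\nu)\Big\}.\tag{2.3}$$

The convolution on the right is at most $C_K$, by (2.1) with $w=F_n/f_0$. With the noise $\nu$ removed, (2.3) becomes $1+b_h$, where

$$b_h=(K_h*u_h)/u_h-1.$$

LEMMA 1. *Let $r$ be positive with four continuous derivatives, put $V=\Delta r/r$, and fix any $h>0$. The following are equivalent:*

(i) *$r$ has the form (1.3);*

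(ii) *$b_h$ is constant;*

(iii) *$V$ is harmonic.*

*When they hold, $u_h$ is constant and $b_h=0$.*

*Proof.* The function $M_h(t)=\int K_h(u)e^{t\cdot u}du$ is a strictly increasing function of $|t|$. We use the theorem of Deny (1960): a positive continuous solution of $K_h*r=Mr$ on $\mathbb R^d$ is a mixture of the exponentials $e^{t\cdot x}$ with $M_h(t)=M$. Such a solution therefore has the form (1.3).

Under (i), $K_h*r$ is a constant multiple of $r$, and $V=\lambda^2$. This gives (ii), (iii) and the last assertion.

Under (ii), $K_h*u_h$ is a positive multiple of $u_h$. Hence $u_h$ is bounded by (2.1), and is a mixture of exponentials by Deny's theorem. A bounded mixture of exponentials is constant. So $K_h*r$ is a multiple of $r$, and (i) follows.

For (iii), put $\ell=\log r$, so that $V=\Delta\ell+|\nabla\ell|^2$. For smooth compactly supported $\varphi$, integration by parts gives

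$$\int V\varphi^2+\int|\nabla\varphi|^2=\int|\varphi\nabla\ell-\nabla\varphi|^2\ge0.\tag{2.4}$$

Take $\varphi$ radial about $x$ and dilate it by $R$. The mean value property gives $V(x)\ge-CR^{-2}$. Thus $V\ge0$, and Liouville's theorem gives $V=\lambda^2$. The mean of $r$ over the sphere of radius $s$ about $x$ then solves $y''+(d-1)y'/s=\lambda^2y$, with $y(0)=r(x)$ and $y'(0)=0$. It is therefore $r(x)$ times a function of $s$ alone. So $K_h*r$ is a multiple of $r$, and (i) follows again. ∎

Further corrections do not enlarge the class. Without noise, the ratios of $f$ to the successive estimates satisfy $r_{j+1}=r_j/(K_h*r_j)$. If $r_{j+1}$ is constant and $j\ge1$, the argument for (ii) shows that $r_j$ is constant. The renormalised Hjort–Glad estimator is also exact on (1.3) in the absence of noise, but its bias elsewhere is in general of order $h^2$.

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density and $\phi=\phi_1$. Call $f=\phi_\sigma*G$ a *spherical mixture* if $G$ is carried by a sphere, possibly of radius zero. To exploit Lemma 1, the fitted normal must converge to the centre of the sphere and the variance of the components. Maximum likelihood aims instead at the mean and variance of $f$. We therefore use the moment matrix device of Lindsay (1989); see also Kukush, Markovsky and Van Huffel (2004) on fitting quadrics.

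Let $z(x)=(1,x^T,|x|^2)^T$ and

$$A_n(s)=n^{-1}\sum_{i=1}^n\big\{(1-\tfrac12s\Delta+\tfrac18s^2\Delta^2)\,zz^T\big\}(X_i).$$

The operator here is $e^{-s\Delta/2}$ acting on quartics, and it removes normal noise of variance $s$ from the moments. Let $\hat s$ be the least $s\ge0$ at which $A_n(s)$ is singular. With $\hat\Sigma$ the sample covariance matrix, form $\hat\Gamma^+$ from $\hat\Gamma=\hat\Sigma-\hat sI$ by inverting the eigenvalues above $1/\log n$ and replacing the others by zero. Set

$$\hat\sigma^2=\hat s,\qquad \hat\mu=\bar X+\tfrac12\hat\Gamma^+\,n^{-1}\sum_{i=1}^n(X_i-\bar X)|X_i-\bar X|^2.\tag{2.5}$$

If $\hat\Gamma^+=0$, use the maximum likelihood estimates instead.

LEMMA 2. *For every density with finite eighth moments, $(\hat\mu,\hat\sigma)=(\mu_0,\sigma_0)+O_p(n^{-1/2})$ for some $\mu_0$ and some $\sigma_0>0$. If $f=\phi_\sigma*G$ is a spherical mixture, then $\sigma_0=\sigma$, and $G$ is carried by a sphere centred at $\mu_0$.*

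*Proof.* Let $A(s)=EA_n(s)$, let $s_0$ be the least $s\ge0$ at which it is singular, and let $\Sigma$ be the covariance matrix of $f$. The matrix $A(0)$ is positive definite. The block of $A(s)$ belonging to $(1,x)$ has Schur complement $\Sigma-sI$. Hence $0<s_0<\infty$, and $\Gamma=\Sigma-s_0I$ is nonnegative definite. Also $A_n-A=O_p(n^{-1/2})$ uniformly on bounded intervals.

Suppose $\Gamma\ne0$. For a polynomial $q$, write $\mathcal Lq=E(e^{-s_0\Delta/2}q)(X)$. Let $a\ne0$ lie in the kernel of $A(s_0)$, and put $q=a^Tz$. Then $\mathcal Lq=0$, so $q$ is not constant. Since $\Delta q$ is constant,

$$a^TA'(s_0)a=-\tfrac12\mathcal L\Delta(q^2)=-\mathcal L|\nabla q|^2.$$

If $q$ is affine, this is negative. Otherwise $|\nabla q|^2$ is a positive multiple of some $|x-x_0|^2$, and $\mathcal L|x-x_0|^2\ge\operatorname{tr}\Gamma>0$. So $A'(s_0)$ is negative definite on the kernel of $A(s_0)$.

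The least eigenvalue of $A(s)$ is therefore at least $c(s_0-s)$ on $[0,s_0]$, and at most $-c(s-s_0)$ just beyond $s_0$. It follows that $\hat s=s_0+O_p(n^{-1/2})$. With probability tending to one, the threshold selects exactly the eigenvalues with positive limits. Hence $\hat\Gamma^+$ converges at the same rate to the generalised inverse $\Gamma^+$, and $\hat\mu$ converges at that rate too.

Suppose $\Gamma=0$. As $\det A(s)$ is a nonzero polynomial, the least eigenvalue of $A(s)$ is at least $c(s_0-s)^k$ on $[0,s_0]$ for some $k$. Thus $\hat s\ge s_0-O_p(n^{-1/(2k)})$. Maximum likelihood is then used with probability tending to one, and it converges at the root-$n$ rate to mean $EX$ and variance $s_0$.

Now let $f$ be a spherical mixture. For $s<\sigma^2$, $A(s)$ is the moment matrix of a density and is positive definite. For $s=\sigma^2$ it is the moment matrix of $G$ and is singular. So $s_0=\sigma^2$, and $\Gamma$ is the covariance matrix of $G$.

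Let $t\sim G$ and $y=t-Et$. By projecting the centre onto the affine hull of the support, we may take it to be $Et+b$ with $b$ in the range of $\Gamma$. Since $|y-b|^2$ is constant, $E(y|y|^2)=2\Gamma b$. The third central moments of $X$ and $t$ agree, so $\mu_0=Et+b$. ∎

THEOREM 1. *Fix $h>0$. Let $f=\phi_\sigma*G$, where $G$ is any distribution on a sphere with centre $\mu$.*

(a) *With the start $\phi_\sigma(\cdot-\mu)$, we have $E\|\hat f_{S,N}-f\|^2\le C/n$. Here $C$ depends only on $K$, $h$, $\sigma$ and an upper bound for the radius.*

(b) *With the normal start fitted by (2.5), both $\|\hat f_{S,N}-f\|^2$ and $\|\hat f^R_{S,N}-f\|^2$ are $O_p(n^{-1})$.*

*Proof.* Standardise so that $\mu=0$ and $\sigma=1$. By Lemma 1, $u_h$ is a constant $1/M$. Then (2.3) reads

$$\frac{T_h^2f_0(x)}{f(x)}-1=(K_h*\nu)(x)+\int K_h(x-y)\,\frac{\rho(x)-\rho(y)}{1+\rho(y)}\,\frac{F_n(dy)}{f(y)}.$$

By (2.1), the last term is at most $2MC_K\sup_{|y-x|\le h}|\rho(y)|$ in absolute value. This holds even in the tails, where $\rho$ need not be small.

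Now $\rho(y)$ is the centred sample mean of $K_h(y-X)r(X)/\{Mr(y)f(X)\}$, and $\log r$ is Lipschitz. For $|y-x|\le h$, these functions are bounded by

$$\Phi(X)=Cf(X)^{-1}1\{|X-x|\le2h\},$$

and are Lipschitz in $y$ with constant $\Phi(X)$. For such a class, the expected squared supremum of the centred sample means is at most $Cn^{-1}E\Phi(X)^2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The variance of $(K_h*\nu)(x)$ has the same bound. Since $E\Phi(X)^2\le Ce^{C|x|}/f(x)$, we obtain

$$E\{T_h^2f_0(x)-f(x)\}^2\le Cn^{-1}e^{C|x|}f(x).\tag{2.6}$$

Integration gives (a).

For (b), take $\mu$ to be the centre supplied by Lemma 2, and let $g$ be the fitted start. When $\epsilon=|\hat\mu|+|\hat\sigma-1|$ is small, (2.2) applies with $\delta=C\epsilon(1+|x|)$. Hence

$$|T_h^2g(x)-T_h^2f_0(x)|\le C\epsilon\,e^{C|x|}\,T_h^2f_0(x).$$

By (2.6) and Lemma 2, the error of $T_h^2g$ is $O_p(n^{-1/2})$ in both $L^1$ and $L^2$. In particular the renormalising constant is $1+O_p(n^{-1/2})$. ∎

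On the line, the spherical mixtures are the mixtures of two normals with a common variance. They include the Gaussian, Bimodal and Separated Bimodal densities of Marron and Wand (1992), three of the ten test cases used by JSH. In the plane they are the noisy circles, with an arbitrary angular distribution.

## 3. Lower Bound Results

JSH compare estimators at the bandwidth that minimises the integrated squared error of each sample. We allow the same oracle choice, over

$$\mathcal H_n=\{h\le H:\ nh^d\ge(\log n)^{d+3}\},$$

where $H$ is fixed and arbitrary. The vehicle need not be normal.

THEOREM 2. *Let $f$ and $f_0$ be positive with four continuous derivatives. Let the positive start $g$ satisfy $\sup_D|\nabla\log(g/f_0)|=O_p(n^{-1/2})$ on every ball $D$. Suppose that $f\notin\mathcal S(f_0)$. Then there is $c>0$ such that, with probability tending to one,*

$$\inf_{h\in\mathcal H_n}\|\hat f_{S,N}-f\|^2\ge cn^{-8/(8+d)}.\tag{3.1}$$

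*The same holds for $\hat f^R_{S,N}$ if $\Delta V$ is not constant. If $\Delta V$ is constant and $s_4\le3s_2^2$, it holds for $\hat f^R_{S,N}$ with $n^{-12/(12+d)}$ in place of $n^{-8/(8+d)}$.*

The Epanechnikov, biweight and triweight kernels all satisfy $s_4\le3s_2^2$.

*Proof.* We treat the bias, then the noise, and then combine them.

*The bias.* Put $\tau=s_2h^2/2$. Taylor expansion gives $u_h=1-\tau V+o(h^2)$ locally in $C^2$. Hence, locally uniformly,

$$b_h=-\tau^2\Delta V+o(h^4).\tag{3.2}$$

This is the JSH formula. By Lemma 1, $\Delta V$ is not identically zero.

Renormalisation can remove a constant, so we need another term when $\Delta V$ equals a constant $\beta$. In that case a fixed radial average of $V$ about $x$ is $V(x)$ plus a constant, and (2.4) shows that $V$ is bounded below. The harmonic function $V-\beta|x|^2/(2d)$ is then bounded below by a quadratic, and so is a polynomial of degree at most two. Thus $V$ is a quadratic polynomial with nonnegative definite Hessian, $\beta>0$, and $r$ is smooth by elliptic regularity.

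On smooth functions, convolution with $K_h$ acts as $1+\tau\Delta+\kappa\tau^2\Delta^2+O(\tau^3)$, where $\kappa=s_4/(6s_2^2)$. Also $\Delta^2r/r=V^2+\beta+2\nabla V\cdot\nabla\ell$. Substituting

$$u_h=1-\tau V+\tau^2(V^2-\kappa\Delta^2r/r)+O(\tau^3)$$

in the definition of $b_h$ gives

$$b_h=-\tau^2\beta+\tau^3B+O(\tau^4),\tag{3.3}$$

where

$$B=(1-2\kappa)\beta V+2(1-\kappa)|\nabla V|^2-2\kappa\Delta(\nabla V\cdot\nabla\ell).$$

We claim that $B$ is not constant when $\kappa\le1/2$. By (2.4), the mean of $|\nabla\ell|^2$ over the ball of radius $R$ about the origin is $O(R^2)$. Average $B$ against a smooth compactly supported probability density dilated by $R$. After two integrations by parts, the last term of $B$ contributes $O(1)$. The other two contribute at least $cR^2$ for large $R$, which proves the claim.

For a ball $D$, define a seminorm

$$N(\psi)=\|\psi\|_{L^2(D)}\ \text{ (raw case)},\qquad N(\psi)=\inf_{a\in\mathbb R}\|\psi-a\|_{L^2(D)}\ \text{ (renormalised case)}.$$

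Let $q=6$ in the last case of the theorem and $q=4$ otherwise. By (3.2) and (3.3), we can choose $D$ and a bounded function $\varphi$ supported in $D$ such that

$$\Big|\int\varphi\psi\Big|\le N(\psi)\ \text{ for all }\psi,\qquad \Big|\int\varphi b_h\Big|\ge ch^q\ \text{ for }h\le h_0.\tag{3.4}$$

For $h_0\le h\le H$, Lemma 1 says that $b_h$ is not constant. By continuity and compactness, we may enlarge $D$ so that

$$ch^q\le N(b_h)\le Ch^q\qquad(0<h\le H).\tag{3.5}$$

*The noise.* Put

$$v_h=(nh^d)^{-1/2},\qquad \epsilon_h=v_h(\log n)^{1/2},\qquad \eta=1/\log n,\qquad h_1=n^{-1/(13+d)}.$$

Let $\psi$ be bounded and supported in a subset of a fixed ball, of volume at most $s$, where $s\ge n^{-1}\log n$. Bernstein's inequality gives

$$\Big|\int\psi\,d\nu\Big|\le C\sup|\psi|\,(s\log n/n)^{1/2},\tag{3.6}$$

with failure probability smaller than any prescribed power of $n^{-1}$ if $C$ is large enough. We apply (3.6) to polynomially many dyadic cubes, and to kernels that are Lipschitz in $h$ and their location parameters with constants polynomial in $n$. A polynomial grid makes all these applications simultaneous. The following bounds thus hold with probability tending to one, uniformly on a fixed ball and over $h\in\mathcal H_n$.

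Write $Y_h=T_h^2f_0/f$. Both $\rho$ and $K_h*(u_h\nu)$ are $O(\epsilon_h)$, and $dx+\nu$ is a positive measure. So (2.3) gives

$$Y_h=1+b_h+O(\epsilon_h).\tag{3.7}$$

For $h\le h_1$ we need more. Here $u_h=1+O(h^2)$. By (3.6), both $\rho$ and $K_h*(u_h\nu)$ equal $K_h*\nu+O(h\epsilon_h)$. On expanding $(1+\rho)^{-1}$ in (2.3), the only term still to be controlled is $K_h*(u_h\rho\,\nu)$.

Use dyadic cubes $Q$ with side between $\eta h$ and $2\eta h$. By (3.6) and the definition of $\mathcal H_n$, we have $|\nu(Q)|\le C\eta|Q|$, and hence $|\nu|(Q)\le C|Q|$. Applied to differences of kernels, (3.6) also shows that $\rho$ oscillates by $O(\eta\epsilon_h)$ on $Q$. The function $K_h(x-\cdot)u_h\rho$ is therefore $O(\epsilon_hh^{-d})$, and oscillates by $O(\eta\epsilon_hh^{-d})$ on each cube. Summing over cubes gives $K_h*(u_h\rho\,\nu)=O(\eta\epsilon_h)$.

Since $h$ and $\epsilon_h$ are $O(\eta)$, and $\eta\epsilon_h=o(v_h)$, we conclude that

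$$Y_h=1+b_h+\bar K_h*\nu+o(v_h),\qquad \bar K=2K-K*K,\qquad h\le h_1.\tag{3.8}$$

Next put $N_h=N(\bar K_h*\nu)$. The variance of $(\bar K_h*\nu)(x)$ has exact order $v_h^2$ on $D$, while that of its average over $D$ is $O(n^{-1})$. Hence $EN_h^2\asymp v_h^2$.

By duality, $nN_h$ is the supremum of the centred sums of $(\bar K_h*\psi)(X_i)/f(X_i)$ over $\psi$ in the unit ball of $L^2(D)$, with $\int\psi=0$ in the renormalised case. The summands have variance at most $C$ and are bounded by $U=Ch^{-d/2}$. By Talagrand's (1996) inequality, such a supremum $Z$ satisfies

$$|Z-EZ|\le C\big[\{x(n+U\,EZ)\}^{1/2}+Ux\big]$$

with probability at least $1-Ce^{-x}$. For $x\ge1$ this gives

$$|N_h-EN_h|\le Cx\,(h^{d/2}+n^{-1/4})\,v_h.$$

So $N_h$ has variance $o(v_h^2)$, and $EN_h\asymp v_h$. Taking $x=C\log n$ and a grid in $h$, we obtain

$$N_h\ge cv_h\qquad(h\in\mathcal H_n,\ h\le h_1).\tag{3.9}$$

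*Combination.* For $h\ge h_1$ we have $\epsilon_h=o(h^6)$, so (3.5) and (3.7) give

$$N(Y_h-1)\ge c(h^q+v_h).\tag{3.10}$$

For $h\le h_1$, (3.5), (3.8) and (3.9) give $N(Y_h-1)\ge cv_h-Ch^q$. Also $\int\varphi\,(\bar K_h*\nu)=o(v_h)$ by (3.6), so (3.4) gives $N(Y_h-1)\ge ch^q-o(v_h)$. A positive combination of these two inequalities gives (3.10) again.

By (2.2), using $g$ in place of $f_0$ multiplies $Y_h$ by $1+O_p(n^{-1/2})$, uniformly on $D$ and in $h$. This is negligible in (3.10). For the renormalised estimator, projection in $L^2(D)$ gives

$$\inf_a\|aY_h-1\|_{L^2(D)}=\frac{\|1\|_{L^2(D)}}{\|Y_h\|_{L^2(D)}}\,N(Y_h-1),$$

and $Y_h$ is bounded on $D$ by (3.7). Finally, $f$ is bounded below on $D$, and $(h^q+v_h)^2\ge cn^{-2q/(2q+d)}$. ∎

The exponent in (3.1) is attained on every fixed ball, as (3.2) and (3.8) show on taking $h=n^{-1/(8+d)}$. By Lemma 2, the fit (2.5) keeps this local rate at every positive density with four continuous derivatives and eight moments.

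The Bimodal and Separated Bimodal densities show how much the fit matters. Under maximum likelihood, $r$ is proportional to $e^{-ax^2/2}\cosh bx$ with $a,b>0$, and $V''$ is not constant. Neither version of the estimator can then improve on $n^{-8/9}$ over $\mathcal H_n$. Under (2.5), both attain $n^{-1}$.

## 4. Minimax Results

We now ask which other surfaces allow the parametric rate, when any estimator may be used. Let $d\ge2$, and let $p$ be a real polynomial that is irreducible over $\mathbb C$. Let $S$ be a compact subset of its real zero set, containing a relative neighbourhood of some point at which $\nabla p\ne0$. Define

$$R_n(S)=\inf_{\hat f}\ \sup_{G:\,G(S)=1}E\|\hat f-\phi*G\|^2,\qquad m_n=\frac{\log n}{\log\log n}.$$

Write $\mathcal Z=\{\zeta\in\mathbb C^d:p(\zeta)=0\}$. The operator $p(\partial)$ is *hypoelliptic* if it has a fundamental solution that is smooth away from the origin. By Hörmander (1983, Section 11.1), this is equivalent to

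$$|\operatorname{Re}\zeta|\to\infty\quad\text{as }|\zeta|\to\infty\text{ in }\mathcal Z.\tag{4.1}$$

THEOREM 3. (a) *If $p(\partial)$ is hypoelliptic, then $R_n(S)\asymp n^{-1}$.*

(b) *Otherwise, for all large $n$,*

$$c\,m_n^{1/2}\,n^{-1}\le R_n(S)\le C\,m_n^{(d-1)/2}\,n^{-1}.$$

*Both upper bounds are attained by (1.1) with start $\phi$ and with $K_h$ replaced by a real kernel $L$, which need not be a density. In (a), $L$ does not depend on $n$ and the estimator is unbiased.*

For $d=2$ this determines the rate in every case. An ellipse gives an elliptic operator and a parabola gives the heat operator, so their arcs have rate $n^{-1}$. The line $t_1=0$ and the hyperbola $t_1t_2=1$ have the complex points $(0,is)$ and $(is,-i/s)$ respectively. They violate (4.1), so their arcs, however short, have rate $m_n^{1/2}/n$. Arcs of $t_1=t_2^k$ have the parametric rate exactly when $k$ is even.

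*Proof of the upper bounds.* Write $\tilde L(z)=\int L(u)e^{-z\cdot u}du$. The estimator has mean $\int\tilde L(t)\phi(x-t)\,G(dt)$. For its variance, note that

$$\int\frac{\phi(y+u)^2}{\phi(y)^2}\,\phi(y-t)\,dy=e^{|u|^2-2t\cdot u}\le Ce^{2|u|^2}\qquad(t\in S).$$

Consequently

$$\mathrm{MISE}\le C\sup_S|\tilde L-1|^2+Cn^{-1}\int L(u)^2e^{2|u|^2}du.\tag{4.2}$$

Let $\chi$ be a real, smooth, compactly supported function equal to one near the origin. For any real distribution $\mathcal E$, put

$$L_0=\delta_0-p(\partial)(\chi\mathcal E).$$

Then $\tilde L_0=1-p\cdot\widetilde{\chi\mathcal E}$, which equals one on $S$. In case (a), take $\mathcal E$ to be the real part of a fundamental solution that is smooth away from the origin. Then $L=L_0$ is smooth and compactly supported. The estimator is unbiased, and (4.2) is $O(n^{-1})$.

In case (b), put

$$\Pi(\xi)^2=\sum_\alpha|p^{(\alpha)}(i\xi)|^2,\qquad \vartheta(\xi)^2=1-|p(i\xi)|^2/\Pi(\xi)^2,$$

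where the sum is over all derivatives of $p$, including $p$ itself, and $\vartheta\ge0$. Let $\mathcal E$ have Fourier transform $\overline{p(i\xi)}/\Pi(\xi)^2$. By Leibniz's rule,

$$L_0=\chi\{\delta_0-p(\partial)\mathcal E\}-\sum_{\alpha\ne0}\frac{\partial^\alpha\chi}{\alpha!}\,p^{(\alpha)}(\partial)\mathcal E.$$

Each term is a smooth compactly supported function times a distribution whose Fourier transform is bounded by $\vartheta$. With $k(\xi)=(1+|\xi|)^{-d-1}$, the Cauchy–Schwarz inequality therefore gives

$$|\tilde L_0(y+i\xi)|^2\le Ce^{C|y|}(k*\vartheta^2)(\xi).\tag{4.3}$$

We claim that the integral of $\vartheta^2$ over any ball of radius $R$ is at most $CR^{d-1}$. Choose finitely many real unit vectors $v$ at which the leading homogeneous part of $p$ is nonzero. Choose enough of them that, for each $j\le\deg p$, the operators $\partial_v^j$ span the derivatives of order $j$. Then

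$$\vartheta(\xi)^2\le C\sum_v\min\Big\{1,\ \sum_{j\ge1}\big|\partial_v^jp(i\xi)/p(i\xi)\big|^2\Big\}.$$

On a line $\xi=\xi_0+sv$, the function $p(i\xi)$ is a polynomial in $s$ with $\deg p$ roots $z_l$. The term belonging to $v$ is at most $C\sum_l\min(1,|s-z_l|^{-2})$ there. Its integral along the line is thus bounded, and Fubini's theorem proves the claim. The same bound follows for $k*\vartheta^2$.

We smooth $L_0$ with a Gaussian-based kernel of order $2m$ (Wand and Schucany, 1990). Let $W(u)=\prod_jw(u_j)$, where

$$\tilde w(z)=e^{z^2/18}\sum_{l<m}\frac{(-z^2/18)^l}{l!}.$$

Let $\gamma_m$ be the density of the chi distribution with $2m$ degrees of freedom. Differentiation gives, for real $y$ and $\xi$,

$$\tilde w(i\xi)=\int_{|\xi|/3}^\infty\gamma_m,\qquad |\tilde w'(y+i\xi)|=\tfrac13e^{y^2/9}\,\gamma_m(|y+i\xi|/3).$$

The density $\gamma_m$ is bounded uniformly in $m$, has mode $(2m-1)^{1/2}$, and satisfies $(\log\gamma_m)''\le-1$. So both $\gamma_m(s)$ and $\int_s^\infty\gamma_m$ are at most $Ce^{-s/\sqrt m}$. Integrating $\tilde w'$ horizontally gives

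$$|\tilde w(y+i\xi)|\le C(1+|y|)\,e^{y^2/9}\,e^{-|\xi|/(3\sqrt m)}.\tag{4.4}$$

The formula for $\tilde w'$ also gives $\sup_S|\tilde W-1|\le C^m/m!$.

Take $L=L_0*W$. Since $e^{2|u|^2}=\int e^{-2y\cdot u}\phi(y)\,dy$, Plancherel's theorem with (4.3) and (4.4) gives

$$\int L(u)^2e^{2|u|^2}du=(2\pi)^{-d}\iint|\tilde L_0\tilde W|^2(y+i\xi)\,d\xi\,\phi(y)\,dy\le Cm^{(d-1)/2}.$$

With $m=\lceil m_n\rceil$, the first term of (4.2) is $n^{-2+o(1)}$. This proves the upper bound in (b). ∎

For the lower bound, we imitate a normal density with a complex mean in $\mathcal Z$ by a signed mixture on $S$. The cost is controlled by a Bernstein–Walsh inequality for algebraic sets, which goes back to Sadullaev (1983). We include a proof of the case needed.

LEMMA 3. *For every $\zeta\in\mathcal Z$ and $m\ge1$, there is a complex measure $\pi_\zeta$ on $S$, of total variation at most $\{C(1+|\zeta|)\}^m$, such that $\int Q\,d\pi_\zeta=Q(\zeta)$ for all polynomials $Q$ of degree at most $m$. The constant $C$ depends only on $p$ and $S$.*

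*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show that

$$|Q(\zeta)|\le\{C(1+|\zeta|)\}^m\sup_S|Q|.\tag{4.5}$$

Choose linear coordinates $(z',z_d)$ in which $p$ is, up to a constant factor, monic of degree $\deg p$ in $z_d$. Since $p$ is irreducible, there is a closed polydisc of values $z'$ on which its discriminant does not vanish. Let $\mathcal Z_0$ be the part of $\mathcal Z$ above this polydisc.

Division by $p$ gives $Q=\sum_{j<\deg p}Q_j(z')z_d^j$ on $\mathcal Z$, with $\deg Q_j\le m-j$. Lagrange interpolation at the distinct roots bounds each $Q_j$ on the polydisc by $C\sup_{\mathcal Z_0}|Q|$. Cauchy's estimates then give

$$|Q(\zeta)|\le\{C(1+|\zeta|)\}^m\sup_{\mathcal Z_0}|Q|\qquad(\zeta\in\mathcal Z).\tag{4.6}$$

By irreducibility, the points of $\mathcal Z$ with $\nabla p\ne0$ form a connected complex manifold. It contains the compact set $\mathcal Z_0$, and $S$ contains a real cube in one of its charts. Apply the two-constants theorem in each variable of that chart, and then the three-circles theorem along finite chains of charts. This gives $\alpha\in(0,1)$ and a compact set $\mathcal Z_1\subset\mathcal Z$, both independent of $Q$, such that

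$$\sup_{\mathcal Z_0}|Q|\le\big(\sup_S|Q|\big)^\alpha\big(\sup_{\mathcal Z_1}|Q|\big)^{1-\alpha}.$$

By (4.6), $\sup_{\mathcal Z_1}|Q|\le C^m\sup_{\mathcal Z_0}|Q|$. Hence $\sup_{\mathcal Z_0}|Q|\le C^m\sup_S|Q|$, and (4.5) follows from (4.6). ∎

*Proof of the lower bounds in Theorem 3.* The bound $c/n$ follows by comparing the weights $1/2$ and $1/2+cn^{-1/2}$ in a mixture on two points of $S$. For (b) we match moments, a standard device for normal mixtures (see Wu and Yang, 2020). Translate so that $0\in S$.

Since (4.1) fails, the set $\{\zeta\in\mathcal Z:|\operatorname{Re}\zeta|\le A\}$ is unbounded for some $A$. By the Tarski–Seidenberg theorem, the values of $|\operatorname{Im}\zeta|$ on it form a finite union of points and intervals. They therefore include a half-line $[R_0,\infty)$. Choose $\zeta_j=a_j+i\xi_j\in\mathcal Z$ with $|a_j|\le A$ and $|\xi_j|=R_0+4j$, for $j\ge1$. Put

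$$\psi_j(x)=e^{-|\xi_j|^2/2}\operatorname{Im}\phi(x-\zeta_j)=\phi(x-a_j)\sin\{\xi_j\cdot(x-a_j)\}.$$

Gaussian integration gives

$$(4\pi)^{d/2}\|\psi_j\|^2\ge\tfrac12(1-e^{-16}),\qquad (4\pi)^{d/2}\Big|\int\psi_j\psi_l\Big|\le e^{-4(j-l)^2}\quad(j\ne l).$$

The Gram matrix is thus diagonally dominant, and for real coefficients $\beta_j$,

$$\Big\|\sum_j\beta_j\psi_j\Big\|^2\ge c\sum_j\beta_j^2.\tag{4.7}$$

Write $\|\psi\|_*^2=\int|\psi|^2/\phi$. Then $\|\psi\|\le\|\psi\|_*$, and $\|\psi_j\|_*^2\le e^{A^2}$.

Take $m=\lfloor m_n/2\rfloor$ and $J=\lfloor\delta\sqrt m/8\rfloor$, with $\delta>0$ small and fixed. For large $n$ and $j\le J$, we have $1+|\zeta_j|\le\delta\sqrt m$. The Hermite expansion is $\phi(x-z)=\phi(x)\sum_\alpha H_\alpha(x)z^\alpha/\alpha!$. Its parts of different degrees $l$ are orthogonal for $\|\cdot\|_*$, with squared norms $|z|^{2l}/l!$. In $\phi*\pi_{\zeta_j}-\phi(\cdot-\zeta_j)$, all degrees up to $m$ cancel. With $A_S=\max_S|t|$, Lemma 3 gives

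$$\|\phi*\pi_{\zeta_j}-\phi(\cdot-\zeta_j)\|_*\le(C\delta\sqrt m)^m\Big(\sum_{l>m}\frac{A_S^{2l}}{l!}\Big)^{1/2}+\Big(\sum_{l>m}\frac{(\delta^2m)^l}{l!}\Big)^{1/2}\le(C\delta)^m.$$

Let $\varpi_j=e^{-|\xi_j|^2/2}\operatorname{Im}\pi_{\zeta_j}$. This is a real measure on $S$, and its total mass is zero because $\pi_{\zeta_j}(S)=1$. If $\delta$ is small enough, then

$$\|\phi*\varpi_j-\psi_j\|_*\le2^{-m},\qquad |\varpi_j|(S)\le m^{m/2}\le n^{1/4}.\tag{4.8}$$

For $\omega\in\{0,1\}^J$ and $\epsilon=c_0n^{-1/2}$, define

$$G_\omega=\Big\{1-\epsilon\sum_{j=1}^J|\varpi_j|(S)\Big\}\delta_0+\epsilon\sum_{j=1}^J\big(|\varpi_j|+\omega_j\varpi_j\big),\qquad f_\omega=\phi*G_\omega.$$

By (4.8), for large $n$ each $G_\omega$ is a probability measure on $S$ with mass at least $1/2$ at the origin. So $f_\omega\ge\phi/2$. If $\omega$ and $\omega'$ differ only in coordinate $j$, it follows that

$$\chi^2(f_\omega,f_{\omega'})\le2\epsilon^2\|\phi*\varpi_j\|_*^2\le Cc_0^2/n.$$

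By (4.7) and (4.8), all pairs satisfy

$$\|f_\omega-f_{\omega'}\|^2\ge c_1\epsilon^2\sum_j|\omega_j-\omega'_j|$$

for some $c_1>0$. Under these two conditions, Assouad's lemma (as in Kim and Guntuboyina, 2022, Lemma 3.1) gives

$$R_n(S)\ge\tfrac18Jc_1\epsilon^2\big\{1-(Cc_0^2/2)^{1/2}\big\}.$$

Taking $c_0$ small gives $R_n(S)\ge c\,m_n^{1/2}/n$. ∎

## 5. Conclusions

The JSH estimator has more parametric behaviour than its vehicle suggests. With a suitably fitted normal start, it attains the rate $n^{-1}$ at every spherical mixture. Under the conditions of Theorem 2, the raw estimator has no intermediate rates: outside the class (1.3) it is held to $n^{-8/(8+d)}$. For unit-variance normal mixtures on the hypersurfaces of Section 4, whenever any estimator attains the parametric rate uniformly, a single multiplicative correction with a fixed kernel does so too.

Some questions remain. The parametric rate uses a fixed bandwidth and the general rate a shrinking one, and we have not studied a data-based choice between them, or finite sample performance. Theorem 2 does not cover densities with zeros or bandwidths outside $\mathcal H_n$. For $d\ge3$, Theorem 3 decides when the rate is parametric, but leaves open the exact logarithmic factor when it is not.

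## References

Chacón, J.E., Montanero, J. and Nogales, A.G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.* **19**, 13-21.

Davis, K.B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5**, 530-535.

Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny, Théorie du Potentiel* **4**, exposé 5.

Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51**, 62-95.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**, 882-904.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators II*. Springer, Berlin.

Jones, M.C., Linton, O. and Nielsen, J.P. (1995). A simple bias reduction method for density estimation. *Biometrika* **82**, 327-338.

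Jones, M.C., Signorini, D.F. and Hjort, N.L. (1999). On multiplicative bias correction in kernel density estimation. *Sankhyā Ser. A* **61**. arXiv:2605.30071.

Kim, A.K.H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802-1818.

Kim, A.K.H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* **16**, 1461-1484. arXiv:2012.00444.

Kukush, A., Markovsky, I. and Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. *Comput. Statist. Data Anal.* **47**, 123-147.

Lindsay, B.G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722-740.

Marron, J.S. and Wand, M.P. (1992). Exact mean integrated squared error. *Ann. Statist.* **20**, 712-736.

Sadullaev, A. (1983). An estimate for polynomials on analytic sets. *Math. USSR-Izv.* **20**, 493-502.

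Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, 505-563.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wand, M.P. and Schucany, W.R. (1990). Gaussian-based kernels. *Canad. J. Statist.* **18**, 197-204.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981-2007.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
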